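\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\map}{\ensuremath{\mathsf{MP}}\xspace}
\newcommand{\nash}{\ensuremath{\mathsf{NASH}}\xspace}
\newcommand{\ues}{\ensuremath{\mathsf{UES}}\xspace}
\newcommand{\util}{\ensuremath{\mathsf{UTIL}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\claim}[1]{\medskip\noindent\textbf{#1}}

\title{The Price of Ranked Population Consistency:\\
Characterizing the Maximum Payment Rule\\ up to Ties and Indifferent Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

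\begin{document}
\maketitle

\begin{abstract}
In approval-based budget division, ranked population consistency (RPC) requires that the share of a candidate in a joint election lies between its shares in two subelections whenever their outcomes rank the candidates identically down to this candidate. \citet{ALL24} introduced this axiom, showed that the maximum payment rule (\map) satisfies it, and asked whether a similar rule can be efficient. We prove that every anonymous and decomposable rule that satisfies RPC and a weakening of ex post efficiency coincides with \map on all profiles in which \map meets no tie and no voter approves all candidates. We assume neither neutrality, continuity, monotonicity, nor any sequential structure. It follows that, for $m\ge4$ candidates, no anonymous and decomposable rule satisfies both RPC and Pareto efficiency, and no anonymous rule satisfies both RPC and core. Moreover, among all rules with our four axioms, \map has the optimal approximation ratio to average fair share, namely $\frac{2m}{m+1}$ for $m\geq 3$, and its logarithmic approximation ratio to core is asymptotically optimal when $m$ is unrestricted.
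\end{abstract}

\noindent\textbf{JEL Classification code:} D7

\section{Introduction}

Consider a foundation that divides its annual budget among charities and asks each of its members which charities she approves of. The members belong to regional chapters, and they expect three things from the procedure. Firstly, an equal part of the budget should be spent on behalf of each member, on charities that she approves. Secondly, no money should go to a charity if another one is approved by all of its supporters and by further members. Thirdly, if two chapters on their own would put the charities in the same order of funding, then pooling their ballots should not produce an amount that is higher, or lower, than in both chapters. Which procedures meet these expectations?

This is a question about \emph{approval-based budget division} \citep{BMS05}, where a \emph{distribution rule} maps the approval ballots of the voters to a division of a budget among the candidates. The first two expectations are known as \emph{decomposability} \citep{BBG22} and \emph{ex post efficiency}. The third one is formalized by \emph{ranked population consistency (RPC)}, an axiom due to \citet{ALL24}. Classical population consistency applies only if two electorates choose exactly the same distribution, which rarely happens. RPC instead applies to a candidate as soon as the two distributions order the candidates in the same way down to this candidate.

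\citet{ALL24} showed that RPC is satisfied by the \emph{maximum payment rule} (\map). This rule gives each voter an equal part of the budget, repeatedly picks the candidate with the most supporters who still have their money, and transfers all of this money to the candidate. They also proved that \map is monotonic and approximates two fairness notions, average fair share (AFS) and core, within factors of $2$ and $\Theta(\log n)$, where $n$ is the number of voters. On the other hand, \map is not Pareto efficient. Their comparison of \map with other rules that satisfy RPC is confined to one parameterized family, the sequential payment rules. It thus leaves open whether the drawbacks of \map are caused by its greedy design or by the axioms themselves. In particular, these authors ask whether there are similar spending dynamics that are approximately fair and efficient.

\paragraph{Contributions}
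We show that the axioms force the greedy design. Call a profile \emph{proper} if no voter approves all candidates, and \emph{tie-free} if \map never has to break a tie while money is left. Our main result (Theorem~\ref{thm:main}) reads as follows.

\begin{quote}
\emph{Every anonymous and decomposable distribution rule that satisfies RPC and minimal efficiency coincides with \map on all proper and tie-free profiles.}
\end{quote}

Here, minimal efficiency is a weakening of ex post efficiency that \map satisfies. The theorem holds for each fixed set of at least two candidates. It does not assume that the rule is neutral, continuous, or monotonic, nor that it works in rounds. None of the three substantive axioms can be dropped (see Table~\ref{tab:rules}), and neither can the two restrictions on the profiles.

\begin{table}[t]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
& Decomposability & RPC & Minimal efficiency & Efficiency\\
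\midrule
Maximum payment (\map) & yes & yes & yes & no\\
Uncoordinated equal shares (\ues) & yes & yes & no & no\\
Nash product (\nash) & yes & no & yes & yes\\
Utilitarian (\util) & no & yes & yes & yes\\
\bottomrule
\end{tabular}
\caption{Four anonymous rules (see Section~\ref{sec:mp} and Remark~\ref{rem:independence}). By Theorem~\ref{thm:main}, an anonymous rule with the first three properties equals \map on all proper and tie-free profiles. By Theorem~\ref{thm:impossibility}, no anonymous rule has all four properties if there are at least four candidates.}
\label{tab:rules}
\end{table}

The characterization turns the weaknesses of a single rule into impossibility theorems. With $m\ge4$ candidates, no anonymous and decomposable rule satisfies RPC and efficiency, whereas such a rule exists for $m\le 3$ (Theorem~\ref{thm:impossibility}). Hence, the question of \citet{ALL24} has a negative answer for all anonymous and decomposable spending dynamics that retain RPC. It also follows that no anonymous rule satisfies RPC and core if $m\geq4$, and that no anonymous and decomposable rule satisfies RPC and AFS if $m\geq3$. Finally, the fairness guarantees of \map are optimal among all rules that satisfy our four axioms (Theorem~\ref{thm:ratios}). The best approximation ratio to AFS is exactly $\frac{2m}{m+1}$ for $m\geq3$, and the best ratio to core is $\Theta(\log n)$ if $m$ is unrestricted.

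\paragraph{Related Work}
Budget division with approval ballots goes back to \citet{BMS05}. Its best-known impossibility states that no strategyproof and efficient rule guarantees positive utility to every voter \citep{BBPS21}, which strengthens results of \citet{BMS05} and \citet{Dud15}. \citet{ABM20} introduced AFS and core for this setting and showed that the Nash product rule satisfies both. More recently, \citet{ALV26} proved that this rule is approximately strategyproof. It fails RPC \citep{ALL24}, and our results show that it shares this failure with every anonymous rule in the core. The rule \map was first studied under the name of majoritarian portioning \citep{SG19,BGP22}. We are not aware of an earlier characterization of it by a consistency axiom.

Population consistency underlies the characterizations of scoring rules \citep{You75}, approval voting \citep{Fis78}, maximal lotteries \citep{BBS16}, and approval-based committee scoring rules \citep{LS21}. Two results of this kind are closest to ours. \citet{GN14} characterized the set-valued Nash product rule by classical consistency, continuity, efficiency, and further conditions. \citet{DL23} characterized sequential committee rules, including the sequential Chamberlin--Courant rule, which picks candidates in the same order as \map. Their axioms include neutrality and continuity, and they postulate that candidates are added one by one in a consistent way. In our setting, both the order and the amounts have to be derived from bounds on shares.

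We use some known techniques. The passage to profiles with rational weights is due to \citet{You75}, and large auxiliary electorates that fix an initial sequence of candidates also appear in the work of \citet{DL23}. One step of our proof derives convexity from local convexity, in the spirit of the Tietze--Nakajima theorem. The profiles in Section~\ref{sec:consequences} are adapted from \citet{ALL24}.

\section{Model and Axioms}

We write $[t]=\{1,\dots,t\}$ for $t\in\mathbb N$. Let $C$ be a set of $m\ge2$ candidates. An \emph{approval ballot} is a non-empty subset of $C$. An \emph{approval profile} $\mathcal A=(A_i)_{i\in N}$ lists a ballot for each voter of a finite and non-empty electorate $N\subseteq\mathbb N$. We let $n=|N|$, and we denote the set of voters who approve $x$ by $N_x(\mathcal A)$. The union of two profiles with disjoint electorates is $\mathcal A+\mathcal A'$. A profile is \emph{proper} if $A_i\neq C$ for all $i\in N$, that is, if no voter is completely indifferent.

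A \emph{distribution} is a function $p:C\to[0,1]$ with $\sum_{x\in C}p(x)=1$. It gives voter $i$ the utility $u_i(p)=\sum_{x\in A_i}p(x)$. A \emph{distribution rule} $f$ maps each profile $\mathcal A$ to a distribution $f(\mathcal A)$, and $f(\mathcal A,x)$ is the share of candidate $x$. The rule is \emph{anonymous} if its outcome depends only on how often each ballot is reported.

\subsection{Fairness}

Our basic fairness axiom says that each voter pays $\frac1n$ to candidates that she approves.

\begin{definition}[Decomposability]
A distribution $p$ is \emph{decomposable} for $\mathcal A$ if $p=\frac1n\sum_{i\in N}p^i$ for distributions $p^i$ such that the support of $p^i$ is contained in $A_i$.
\end{definition}

Equivalently, every group $S\subseteq N$ has a total share of at least $\frac{|S|}{n}$ assigned to $\bigcup_{i\in S}A_i$ \citep{BBG22}. We also use the following two notions, where $\alpha\geq1$ \citep{ABM20,ALL24}.
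\begin{itemize}
\item A distribution $p$ satisfies \emph{$\alpha$-AFS} if $\frac{\alpha}{|S|}\sum_{i\in S}u_i(p)\ge\frac{|S|}{n}$ for every non-empty group $S$ whose members approve a common candidate.
\item A distribution $p$ satisfies \emph{$\alpha$-core} if there are no group $S$ and distribution $q$ such that $\frac{|S|}{n}u_i(q)\ge\alpha u_i(p)$ for all $i\in S$, with at least one strict inequality.
\end{itemize}
For $\alpha=1$, we simply speak of AFS and core. A rule satisfies a property of distributions if all of its outcomes do.

\subsection{Efficiency}

A distribution $p$ is \emph{(Pareto) efficient} if no distribution gives all voters at least the same utility and some voter a higher utility. It is \emph{ex post efficient} if $p(y)=0$ whenever $N_y(\mathcal A)\subsetneq N_x(\mathcal A)$ for some candidate $x$. We need this conclusion only when some voter approves $x$ and nothing else.

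\begin{definition}[Minimal efficiency]
A distribution $p$ is \emph{minimally efficient} for $\mathcal A$ if $p(y)=0$ whenever there is a candidate $x\ne y$ such that $N_y(\mathcal A)\subseteq N_x(\mathcal A)$ and some voter reports $\{x\}$.
\end{definition}

Efficiency implies ex post efficiency, which implies minimal efficiency.

\subsection{Population Consistency}

The \emph{ranking} of a distribution $p$ is the weak order $\succsim^p$ with $x\succsim^py$ if and only if $p(x)\ge p(y)$. We write ${\succsim^p}|_x$ for its restriction to $\{y\in C:p(y)\ge p(x)\}$.

\begin{definition}[Ranked population consistency; \citealp{ALL24}]
A rule $f$ satisfies \emph{RPC} if, for all profiles $\mathcal A,\mathcal A'$ with disjoint electorates and all $x\in C$ with ${\succsim^{f(\mathcal A)}}|_x={\succsim^{f(\mathcal A')}}|_x$,
\[
\min\{f(\mathcal A,x),f(\mathcal A',x)\}\le f(\mathcal A+\mathcal A',x)\le\max\{f(\mathcal A,x),f(\mathcal A',x)\}.
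\]
\end{definition}

Note that RPC only bounds shares. It does not require that $x$ keeps its position in the ranking of the joint election.

\subsection{The Maximum Payment Rule}\label{sec:mp}

For $Y\subseteq C$ and $x\notin Y$, let $\Pi(\mathcal A,x,Y)$ be the number of voters who approve $x$ and no member of $Y$. The \emph{maximum payment rule} (\map) starts with $Y=\emptyset$. In each round, it picks a candidate $x\notin Y$ that maximizes $\Pi(\mathcal A,x,Y)$, assigns it the share $\frac1n\Pi(\mathcal A,x,Y)$, and adds it to $Y$. Ties are broken by a fixed order on $C$. A voter is \emph{active} as long as she approves no member of $Y$. A profile is \emph{tie-free} if the maximizer is unique in every round that has an active voter. Thus, the ballot counts of the profiles that are not tie-free lie on finitely many hyperplanes.

\section{Characterization of the Maximum Payment Rule}

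We are now ready to state our main result.

\begin{theorem}\label{thm:main}
The following statements hold for every set of $m\geq2$ candidates.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \map satisfies anonymity, decomposability, minimal efficiency, and RPC.
\item If a distribution rule $f$ satisfies these four axioms, then $f(\mathcal A)=\map(\mathcal A)$ for every proper and tie-free profile $\mathcal A$.
\end{enumerate}
\end{theorem}

Until the theorem is proven, we fix a rule $f$ that satisfies the four axioms. Our main tool is to merge a profile with a much larger electorate of voters who approve only one candidate each. RPC then relates the unknown outcome to an outcome that decomposability almost determines. We first show in this way that voters pay everything to their highest-ranked approved candidate (Lemma~\ref{lem:payments}). Next, we determine which of several almost tied candidates is ranked first (Lemma~\ref{lem:ties}). These two facts yield the theorem for generic profiles (Lemma~\ref{lem:generic}), and RPC extends it to all proper and tie-free profiles.

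\subsection{Weighted Profiles}

By anonymity, $f$ is a function of the vector of ballot counts. By RPC, the outcome does not change if this vector is multiplied by a positive integer. We can thus extend $f$, invariantly under scaling, to \emph{weighted profiles}. These are the non-zero vectors $w$ that assign a rational weight $w(B)\ge0$ to each ballot $B\neq C$. Clearing denominators shows that the extension still satisfies our axioms. In the proof, all ballots differ from $C$, and all scalars used to combine profiles are rational. The values of $f$ may be irrational.

We let $\Pi(w,x,Y)$ be the total weight of the ballots that contain $x$ and are disjoint from $Y$. We call $w$ \emph{normalized} if its weights sum to $1$. The profile $e_B$ has weight $1$ on $B$ and $0$ elsewhere, and $e_x=e_{\{x\}}$. For a vector $v$ indexed by $C$, we let $\langle v\rangle=\sum_{x\in C}v(x)e_x$.

Given a sequence $X=(x_1,\dots,x_k)$ of distinct candidates, we write $X_j=\{x_1,\dots,x_j\}$ and $X_0=\emptyset$. A distribution $p$ \emph{starts with $X$} if
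\[
p(x_1)>\dots>p(x_k)>0\qquad\text{and}\qquad p(x_k)>p(y)\ \text{ for all }y\notin X_k.
\]
Every distribution starts with the empty sequence. If two outcomes start with $X$, then RPC applies to each candidate in $X$.

\begin{lemma}\label{lem:basic}
The following statements hold for every normalized profile $w$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $w(\{y\})\le f(w,y)\le\Pi(w,y,\emptyset)$ for all $y\in C$. In particular, $|f(w,y)-q(y)|\le\|w-\langle q\rangle\|_1$ for every distribution $q$.
\item If $f(w,x_j)\ge\Pi(w,x_j,X_{j-1})$ for all $j\in[k]$, then these inequalities are tight, and $f(w,y)\le\Pi(w,y,X_k)$ for all $y\notin X_k$.
\item Suppose that $w=\beta e_B+\langle v\rangle$ with $\beta\geq0$ and $v\geq 0$. If $x\in B$, $v(x)>0$, and $v(y)=0$ for all $y\in B\setminus\{x\}$, then $f(w,x)=\beta+v(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (1) is immediate from decomposability. For (2), note that $\sum_{j\in[k]}\Pi(w,x_j,X_{j-1})$ is the total budget of the voters who approve a member of $X_k$. Nobody else pays for these candidates. So the inequalities are tight, and these voters have nothing left for other candidates. In (3), minimal efficiency gives a share of $0$ to all candidates in $B\setminus\{x\}$. The voters who report $B$ must thus pay for $x$.
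\end{proof}

Statement (3) is the only place where we use that $f$ is minimally efficient.

\subsection{The Payments}

Our first step shows that a strict initial segment of the ranking determines the corresponding shares.

\begin{lemma}\label{lem:payments}
Let $w$ be a normalized profile such that $f(w)$ starts with $X=(x_1,\dots,x_k)$. Then $f(w,x_j)=\Pi(w,x_j,X_{j-1})$ for all $j\in[k]$, and $f(w,y)\le\Pi(w,y,X_k)$ for all $y\notin X_k$.
\end{lemma}

\begin{proof}
Since $f(w)$ also starts with every prefix of $X$, it suffices by Lemma~\ref{lem:basic}(2) to show that $f(w,x_k)\ge\Pi(w,x_k,X_{k-1})$.

For rational $t\in(0,1)$, let $Q(t)$ be the set of rational distributions $q$ that start with $X$ and satisfy $q(x_k)=t$. We call $t$ \emph{safe} if, for each ballot $B$ with $B\cap X_k=\{x_k\}$, there is $q\in Q(t)$ such that
\begin{equation}\label{eq:safe}
f\big(\langle q\rangle+\eps(e_B-e_{x_k}),\,x_k\big)\ge t\qquad\text{for all sufficiently small }\eps>0.
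\end{equation}
By considering $B=\{x_k\}$, we see that $Q(t)\neq\emptyset$ if $t$ is safe.

\claim{Claim 1: If $w$ is any normalized profile whose outcome starts with $X$, then no safe $t$ satisfies $f(w,x_k)<t<\Pi(w,x_k,X_{k-1})$.}

Assume that there is such a $t$. For each ballot $B$, we choose $q^B\in Q(t)$ and a candidate $c_B$. If $B\cap X_k=\{x_k\}$, then $q^B$ satisfies~\eqref{eq:safe} and $c_B=x_k$. Otherwise, $q^B$ is arbitrary and $c_B\neq x_k$ is a candidate with $q^B(c_B)>0$. For small $\eps>0$, we define
\[
u^B=\langle q^B\rangle+\eps(e_B-e_{c_B}).
\]
It holds that $f(u^B,x_k)\ge t$, by~\eqref{eq:safe} in the first case and by Lemma~\ref{lem:basic}(1) in the second. Moreover, if $\eps$ is small, Lemma~\ref{lem:basic}(1) shows that the outcome of every convex combination of the profiles $u^B$ starts with $X$. By applying RPC repeatedly, we infer that $f(u,x_k)\ge t$ for $u=\sum_Bw(B)u^B$.

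On the other hand, $u=\eps w+(1-\eps)\langle s\rangle$ for a distribution $s$ that converges to $\sum_Bw(B)q^B$ as $\eps\to0$. Hence, $s$ starts with $X$ if $\eps$ is small. Furthermore,
\[
s(x_k)=\frac{t-\eps\,\Pi(w,x_k,X_{k-1})}{1-\eps}<t.
\]
Since $f(\langle s\rangle)=s$, RPC implies that $f(u,x_k)\le\max\{f(w,x_k),s(x_k)\}<t$, a contradiction.

\claim{Claim 2: If $k\ge2$, every rational $t\in(0,\frac1k)$ is safe.}

There is $q\in Q(t)$ with support $X_k$. This distribution satisfies~\eqref{eq:safe} by Lemma~\ref{lem:basic}(3).

\claim{Claim 3: If $k=1$, every rational $t\in(\frac1m,1)$ is safe.}

Let $B$ be a ballot that contains $x_1$, and let $z\notin B$. If $t>\frac12$, then the distribution with $q(x_1)=t$ and $q(z)=1-t$ satisfies~\eqref{eq:safe} by Lemma~\ref{lem:basic}(3). This settles the case $m=2$.

For $m\ge3$, define $\tau_0=\frac12$ and $1-\tau_{h+1}=\frac{m-1}{m-2}(1-\tau_h)$. We show by induction on $h$ that all rational $t\in(\frac1m,1)$ with $t>\tau_h$ are safe. This suffices because $\tau_h\to-\infty$, and the case $h=0$ has just been proven. By Claim~1 and Lemma~\ref{lem:basic}(2), the induction hypothesis for $h$ implies that
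\begin{equation}\label{eq:ih}
f(u',y)\le\Pi(u',y,\{x_1\})\quad\text{for all }y\ne x_1
\end{equation}
whenever $u'$ is normalized, $f(u')$ starts with $(x_1)$, and $f(u',x_1)>\tau_h$.

Now, let $t\in(\frac1m,1)$ be rational with $t>\tau_{h+1}$, and let $B$ and $z$ be as above. We have $\frac{1-t}{m-1}<t$ and $(m-2)\frac{1-t}{m-1}<1-\tau_h$. By choosing all shares other than $q(x_1)$ close to $\frac{1-t}{m-1}$, we obtain $q\in Q(t)$ with distinct positive shares such that $z$ is ranked last and
\[
(m-2)\,q(y)<1-\tau_h\quad\text{for all }y\neq x_1.
\]
Let $u=\langle q\rangle+\eps(e_B-e_{x_1})$, where $\eps$ is so small that $f(u)$ has the same ranking as $q$. Assume for contradiction that $f(u,x_1)<t$. Then $f(u,y)>q(y)$ for some $y\neq x_1$, and $y\in B$ by Lemma~\ref{lem:basic}(1). In particular, $y\neq z$, so the position $\ell$ of $y$ in the ranking satisfies $2\le\ell\le m-1$. Since also $\ell q(y)<1$, it follows that
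\[
1-(\ell-1)q(y)>\max\{\tau_h,q(y)\}.
\]
Hence, there is a rational distribution $q'$ with the same ranking as $q$ such that $q'(x_1)>\tau_h$ and $q(y)<q'(y)<f(u,y)$. To construct it, we give shares slightly above $q(y)$ to the positions $2,\dots,\ell$, shares close to $0$ to the later positions, and the rest to $x_1$.

For small $\delta>0$, the bound~\eqref{eq:ih} applies to $u'=(1-\delta)\langle q'\rangle+\delta u$ by Lemma~\ref{lem:basic}(1). As $x_1\in B$, we get
\[
f(u',y)\le(1-\delta)q'(y)+\delta q(y)<q'(y)=\min\{f(\langle q'\rangle,y),f(u,y)\}.
\]
This contradicts RPC. Thus, $q$ satisfies~\eqref{eq:safe}, and the induction is complete.

\medskip
Finally, because $f(w)$ starts with $X$, it holds that $f(w,x_k)<\frac1k$ if $k\ge2$ and that $f(w,x_1)>\frac1m$ if $k=1$. If $f(w,x_k)<\Pi(w,x_k,X_{k-1})$, then Claims~2 and~3 provide a safe number strictly between these two values. This contradicts Claim~1.
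\end{proof}

\subsection{Almost Tied Candidates}

Lemma~\ref{lem:payments} does not say how $f$ ranks the candidates, and it does not prevent $f$ from equalizing the shares of candidates with similar support. The next lemma addresses both points for profiles in which almost all voters approve a single candidate.

\begin{lemma}\label{lem:ties}
Let $X=(x_1,\dots,x_k)$ with $1\leq k<m$. Let $q$ be a rational distribution with full support such that $q(x_1)>\dots>q(x_k)\ge q(y)$ for all $y\notin X_k$. Let $w$ be a profile such that
\[
\Pi(w,x_k,X_{k-1})>\Pi(w,y,X_{k-1})\qquad\text{for all }y\notin X_k\text{ with }q(y)=q(x_k).
\]
Then $f(\langle q\rangle+\eps w)$ starts with $X$ for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ consist of all singleton ballots and all ballots with positive weight in $w$. We only consider profiles that use ballots in $\mathcal B$, and we view them as points of $\mathbb R^{\mathcal B}$. The \emph{level} and the \emph{margin} of a profile $u$ are
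\[
\lambda(u)=\Pi(u,x_k,X_{k-1})\qquad\text{and}\qquad\mu(u)=\lambda(u)-\max_{y\notin X_k}\Pi(u,y,X_{k-1}).
\]
The level is linear and the margin is concave. Let $K$ be the set of profiles $u$ such that $\mu(u)>0$ and
\begin{equation}\label{eq:K}
u(\{x_j\})>\Pi(u,y,\emptyset)\qquad\text{for all }j<k\text{ and }y\notin X_j.
\end{equation}
This set is closed under sums and positive multiples. We call $u$ \emph{good} if $u\in K$ and $f(u)$ starts with $X$.

Let $u\in K$ be normalized. By~\eqref{eq:K} and Lemma~\ref{lem:basic}(1), $f(u)$ starts with $(x_1,\dots,x_{k-1})$. Thus, $f(u,y)\le\lambda(u)-\mu(u)$ for all $y\notin X_k$, by Lemma~\ref{lem:payments} (or by Lemma~\ref{lem:basic}(1) if $k=1$). Together with a second application of Lemma~\ref{lem:payments}, this shows that
\begin{equation}\label{eq:jump}
f(u,x_k)>\lambda(u)-\mu(u)\quad\Longrightarrow\quad u\text{ is good}\quad\Longrightarrow\quad f(u,x_k)=\lambda(u).
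\end{equation}
Hence, an approximate lower bound on the share of $x_k$ already determines this share exactly.

\claim{Claim 1: Let $\mu_0>0$. If finitely many good normalized profiles have margins of at least $\mu_0$ and their levels pairwise differ by less than $\mu_0$, then all their rational convex combinations are good.}

A convex combination $u$ of two such profiles lies in $K$, has a margin of at least $\mu_0$, and has a level between their levels. By RPC and~\eqref{eq:jump}, $f(u,x_k)$ is at least the smaller of the two levels, which exceeds $\lambda(u)-\mu_0$. So $u$ is good by~\eqref{eq:jump}. The claim follows by induction on the number of profiles.

\claim{Claim 2: The closure $\Gamma\subseteq\mathbb R^{\mathcal B}$ of the set of good profiles is a convex cone.}

Goodness is invariant under scaling, and a closed set that contains the midpoint of any two of its points is convex. It thus suffices to show that the midpoint of two good normalized profiles $a$ and $b$ is a limit of good normalized profiles.

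Let $q^a$ be obtained from $f(a)$ by averaging the shares of the candidates outside $X_k$. By Lemma~\ref{lem:payments}, $q^a$ is rational and $q^a(x_k)=\lambda(a)$. It also starts with $X$, so $\langle q^a\rangle$ is good. We define $q^b$ analogously. Let $\mu_0$ be the smallest margin of $a$, $b$, $\langle q^a\rangle$, and $\langle q^b\rangle$, and choose an even integer $L$ with $\frac2L<\mu_0$. Consider the chain
\[
u_0=a,\qquad u_i=\big(1-\tfrac iL\big)\langle q^a\rangle+\tfrac iL\langle q^b\rangle\quad(0<i<L),\qquad u_L=b.
\]
All these profiles are good and have a margin of at least $\mu_0$. Moreover, $\lambda(u_i)=(1-\frac iL)\lambda(a)+\frac iL\lambda(b)$ for all $i$.

We now replace all $u_i$ with $0<i<L$ simultaneously by $\frac12(u_{i-1}+u_{i+1})$. The levels do not change and the margins remain at least $\mu_0$. Since the levels of $u_{i-1}$ and $u_{i+1}$ differ by at most $\frac2L$, the new profiles are good by Claim~1. We can therefore repeat this operation indefinitely.

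After $T$ repetitions, the profile in position $L/2$ is the expectation of the original profile $u_{Z_T}$, where $Z$ is the simple random walk that starts at $L/2$ and is absorbed at $0$ and $L$. This walk is absorbed at each end with probability $\frac12$. Hence, these good profiles converge to $\frac12(a+b)$.

\claim{Claim 3: For each $B\in\mathcal B$ with $|B|\ge2$, the cone $\Gamma$ contains a profile $g^B=e_B+\langle v^B\rangle$ such that $\Pi(g^B,y,X_{k-1})$ is the same for all $y\notin X_{k-1}$.}

Let $v^B(x_j)=2(k-j)$ for $j<k$. For $y\notin X_{k-1}$, let $v^B(y)=1$ if $B\cap X_{k-1}=\emptyset$ and $y\notin B$, and let $v^B(y)=0$ otherwise. The values $\Pi(g^B,y,X_{k-1})$ are then all equal to $1$ if $B\cap X_{k-1}=\emptyset$, and all equal to $0$ otherwise.

For $\delta\in(0,1)$, let $g=g^B+\delta e_{x_k}$. This profile has margin $\delta$. It satisfies~\eqref{eq:K} because $\Pi(g,x_j,\emptyset)\le2(k-j)+1$ for $j<k$ and $\Pi(g,y,\emptyset)<2$ for $y\notin X_{k-1}$. Moreover, $x_k$ receives at least the budget of the voters counted in $\lambda(g)$. If $B\cap X_k=\{x_k\}$, this holds by Lemma~\ref{lem:basic}(3). Otherwise, all these voters report $\{x_k\}$, and it holds by Lemma~\ref{lem:basic}(1). By applying~\eqref{eq:jump} to the normalization of $g$, we infer that $g$ is good. Letting $\delta\to0$ proves that $g^B\in\Gamma$.

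\claim{Claim 4: The profile $u=\langle q\rangle+\eps w$ is good if $\eps$ is sufficiently small.}

The assumptions on $q$ and $w$ ensure that $u\in K$ for small $\eps$, and all coordinates of $u$ in $\mathbb R^{\mathcal B}$ are positive. We write
\[
u=\langle v\rangle+\sum_{B\in\mathcal B:\,|B|\ge2}u(B)\,g^B,
\]
which defines $v\in\mathbb R^C$ as a linear function of $u$. As $\eps\to0$, the vector $v$ converges to $q$. By Claim~3, it also holds for all $y\notin X_k$ that
\[
v(x_k)-v(y)=\Pi(u,x_k,X_{k-1})-\Pi(u,y,X_{k-1})>0.
\]
For small $\eps$, we thus have $v(x_1)>\dots>v(x_k)>v(y)>0$ for all $y\notin X_k$. Every rational vector with these inequalities defines a good profile, so every real vector with these inequalities defines a point of $\Gamma$. The inequalities and the positivity of the coefficients $u(B)$ persist in a neighborhood of $u$. By Claims~2 and~3, $u$ therefore lies in the interior of $\Gamma$.

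Let $\bar u$ be the normalization of $u$ and let $\mu_0=\mu(\bar u)/2$. In the hyperplane of normalized vectors, choose an open neighborhood $U\subseteq\Gamma$ of $\bar u$ in which all margins exceed $\mu_0$ and all levels differ by less than $\mu_0$. Take a full-dimensional simplex in $U$ that has $\bar u$ in its interior. Its vertices are limits of good normalized profiles, so we may perturb them to be good. Since the new vertices and $\bar u$ are rational, so are the barycentric coordinates of $\bar u$. Claim~1 now shows that $\bar u$ is good.
\end{proof}

\subsection{The Order of the Candidates}

We call a profile $w$ \emph{generic} if all singleton ballots have positive weight and $\Pi(w,y,Y)\ne\Pi(w,z,Y)$ for all $Y\subseteq C$ and distinct $y,z\notin Y$.

\begin{lemma}\label{lem:generic}
It holds that $f(w)=\map(w)$ for every generic profile $w$.
\end{lemma}

\begin{proof}
Let $w$ be normalized and generic, and let $p=f(w)$. By Lemma~\ref{lem:basic}(1), $p$ has full support.

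\claim{Claim 1: No two candidates have the same share in $p$.}

Otherwise, let $E$ be the highest indifference class of $\succsim^p$ with at least two members, and let $x_1,\dots,x_{k-1}$ be the candidates above $E$ in decreasing order. Let $x_k$ be the unique maximizer of $\Pi(w,\cdot,X_{k-1})$ in $E$. For $y\in E\setminus\{x_k\}$, Lemma~\ref{lem:payments} (or Lemma~\ref{lem:basic}(1) if $k=1$) shows that
\[
p(x_k)=p(y)\le\Pi(w,y,X_{k-1})<\Pi(w,x_k,X_{k-1}).
\]
Choose a rational distribution $q$ with full support and the same ranking as $p$ such that $p(x_k)\le q(x_k)<\Pi(w,x_k,X_{k-1})$. If $E=C$, we take $q=p$. Otherwise, we slightly raise the common share of $E$ and adjust the other classes.

Let $u=(1-\eps)\langle q\rangle+\eps w$ for small $\eps>0$. By Lemma~\ref{lem:ties}, $f(u)$ starts with $(x_1,\dots,x_k)$. Lemma~\ref{lem:payments} then implies that
\[
f(u,x_k)=(1-\eps)q(x_k)+\eps\,\Pi(w,x_k,X_{k-1})>q(x_k)=\max\{q(x_k),p(x_k)\},
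\]
which contradicts RPC.

\medskip
By Claim~1, $p$ starts with a sequence $X=(x_1,\dots,x_m)$ of all candidates. By Lemma~\ref{lem:payments}, $p(x_j)=\Pi(w,x_j,X_{j-1})$ for all $j$. It remains to show that \map picks the candidates in this order.

\claim{Claim 2: Each $x_j$ maximizes $\Pi(w,\cdot,X_{j-1})$.}

Assume that $\Pi(w,z,X_{j-1})>p(x_j)$ for some $z=x_h$ with $h>j$. Since $\Pi(w,z,X_{h-1})=p(z)<p(x_j)$, there is a smallest index $\ell\ge j$ with $\Pi(w,z,X_\ell)<\Pi(w,z,X_{\ell-1})$, and $\ell<h$. Let $y=x_\ell$ and $Y=X_{\ell-1}$. By the choice of $\ell$,
\[
\Pi(w,z,Y)=\Pi(w,z,X_{j-1})>p(x_j)\ge p(y)=\Pi(w,y,Y).
\]
Moreover, some ballot of positive weight contains $y$ and $z$ and is disjoint from $Y$. As this ballot is not $C$, we have $m\ge3$. For $a=\Pi(w,y,Y\cup\{z\})$, it follows that $a<p(y)$ and $a<\Pi(w,z,X_\ell)$. Consequently,
\[
(\ell+1)a<\sum_{i\in[\ell]}p(x_i)+\Pi(w,z,X_\ell)\le1.
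\]
We can thus choose a rational $t$ with $a<t<\min\{p(y),\frac1{\ell+1}\}$. If $\ell=1$, we additionally require that $t>\frac1m$, which is possible because $p(y)>\frac1m$ and $m\ge3$. There is then a rational distribution $q$ with full support such that
\[
q(x_1)>\dots>q(x_{\ell-1})>q(y)=q(z)=t>q(x)\qquad\text{for all other candidates }x.
\]
Indeed, if $\ell=1$, the other candidates share $1-2t$ equally. If $\ell\ge2$, they get shares close to $0$, and the remainder, which exceeds $(\ell-1)t$, is split among the candidates in $Y$.

Next, choose $\delta>0$ with $a+\delta<t$ and $\Pi(w,y,Y)+\delta<\Pi(w,z,Y)$, and let $u=\langle q\rangle+\eps(w+\delta e_y)$ for small $\eps>0$. By Lemma~\ref{lem:ties}, $f(u)$ starts with $(x_1,\dots,x_{\ell-1},z)$. Hence, Lemma~\ref{lem:payments} gives
\[
f(u,y)\le\frac{t+\eps(a+\delta)}{1+\eps+\eps\delta}<t.
\]
However, $u$ is the sum of $\langle q\rangle+\eps\delta e_y$ and $\eps w$. For small $\eps$, the outcomes of both profiles start with $(x_1,\dots,x_\ell)$ and assign more than $t$ to $y$. This contradicts RPC.
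\end{proof}

We can now prove the characterization.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\map is anonymous and decomposable by definition, and it satisfies RPC for every fixed tie-breaking order \citep{ALL24}. For minimal efficiency, suppose that $N_y(\mathcal A)\subseteq N_x(\mathcal A)$ and that some voter reports $\{x\}$. Until $x$ is picked, it has more active supporters than $y$. Afterwards, $y$ has none. So $y$ gets a share of $0$, which proves (1).

For (2), let $w$ be a normalized profile on which \map picks $X=(x_1,\dots,x_k)$ in its first $k$ rounds, each time without a tie and with a positive share. We then say that $w$ \emph{follows} $X$. This property is preserved by small perturbations of $w$, and it implies that $\map(w)$ starts with $X$. We will show that
\begin{equation}\label{eq:goal}
f(w,x_j)=\Pi(w,x_j,X_{j-1})\qquad\text{for all }j\in[k].
\end{equation}
For a tie-free profile, we can let $X$ list all candidates to which \map gives a positive share, so~\eqref{eq:goal} implies (2).

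First, suppose that all singleton ballots have positive weight in $w$. Let $d\in\mathbb Q^C$ have distinct entries that sum to $0$, and let $w^\pm=w\pm\eta\langle d\rangle$. Each difference $\Pi(w^\pm,y,Y)-\Pi(w^\pm,z,Y)$ with distinct $y,z\notin Y$ is a non-constant affine function of $\eta$. For all sufficiently small $\eta>0$, the profiles $w^\pm$ are thus generic and follow $X$. By Lemma~\ref{lem:generic}, their outcomes start with $X$ and give $x_j$ the shares $\Pi(w,x_j,X_{j-1})\pm\eta d(x_j)$. Since $w=\frac12(w^++w^-)$, RPC places $f(w,x_j)$ between these two values. Letting $\eta\to0$ proves~\eqref{eq:goal}.

In general, let $p=f(w)$. For $\eta>0$, choose a rational distribution $q$ with full support and the same ranking as $p$ such that $|q(y)-p(y)|\le\eta$ for all $y$. (The candidates with share $0$ in $p$ get the same small positive share.) Let $u=(1-\eta)w+\eta\langle q\rangle$. By RPC, $|f(u,y)-p(y)|\le\eta$ for all $y$. For small $\eta$, the profile $u$ follows $X$, so the first case gives $f(u,x_j)=\Pi(u,x_j,X_{j-1})$. Letting $\eta\to0$ again proves~\eqref{eq:goal}.
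\end{proof}

\begin{remark}\label{rem:restrictions}
By~\eqref{eq:goal}, $f$ agrees with \map on every proper profile up to the first tie. Tie-freeness cannot be dropped from the theorem because different tie-breaking orders give different rules that satisfy all axioms. Properness cannot be dropped either. To see this, consider the rule that deletes all voters who report $C$ before applying \map, and that returns a fixed distribution if nobody is left. It inherits all four axioms from \map. However, if two voters report $\{a\}$, one reports $\{b\}$, and one reports $C$, it gives $\frac23$ to $a$, whereas \map gives $\frac34$.
\end{remark}

\begin{remark}\label{rem:independence}
Each of the three substantive axioms is needed. The rule \util gives the entire budget to the lexicographically first candidate with the most approvals and only fails decomposability. The rule \ues lets every voter split her part equally among her approved candidates and only fails minimal efficiency. The rule \nash maximizes $\prod_{i\in N}u_i(p)$ and, with anonymous tie-breaking, only fails RPC. (For the claims on RPC of the last two rules, see \citealp{ALL24}.) All three rules differ from \map on the profile in the proof of Theorem~\ref{thm:impossibility}. We do not know whether anonymity is needed.
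\end{remark}

With a fixed tie-breaking order, \map may fail ex post efficiency. We next show that this can be repaired, so Theorem~\ref{thm:main} is also a characterization in terms of this more familiar axiom.

\begin{proposition}\label{prop:expost}
The ties in \map can be broken such that the resulting rule satisfies anonymity, decomposability, ex post efficiency, and RPC.
\end{proposition}

\begin{proof}
Suppose that the candidates in $Y$ have been picked and that some voter is active. A \emph{block} is a set of maximizers of $\Pi(\mathcal A,\cdot,Y)$ such that no active voter approves two of them. We choose a block of maximum size, and among those one with maximum total number of approvals in $\mathcal A$. Remaining ties are broken by a fixed order on the subsets of $C$. We then pick all members of the block and repeat. This is a valid execution of \map, and it is anonymous and decomposable.

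For ex post efficiency, suppose that $y$ belongs to a chosen block and that $N_y(\mathcal A)\subsetneq N_x(\mathcal A)$. Then $x$ has not been picked yet and has the same active supporters as $y$. Replacing $y$ by $x$ gives a block of the same size with more approvals, a contradiction.

For RPC, note that the maximum of $\Pi$ strictly decreases after each block, as the block has maximum size. So the chosen blocks are precisely the indifference classes with positive share. Suppose that the same block $D$ is chosen after the same set $Y$ in $\mathcal A$ and in $\mathcal A'$. The blocks after $Y$ in $\mathcal A+\mathcal A'$ are then exactly the sets that are blocks in both profiles. Since approvals add up, $D$ is chosen among them. By induction, the common initial blocks of $\mathcal A$ and $\mathcal A'$ are chosen in $\mathcal A+\mathcal A'$, and the shares of their members are weighted averages of the two original shares.

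It remains to consider a common class that has share $0$ in, say, $\mathcal A$. This class contains all remaining candidates, and no voter of $\mathcal A$ is still active. In both $\mathcal A'$ and $\mathcal A+\mathcal A'$, either no voter is active or the whole class is a block. The shares are thus again weighted averages.
\end{proof}

\section{Consequences for Efficiency and Fairness}\label{sec:consequences}

We first use the characterization to decide when RPC is compatible with efficiency.

\begin{theorem}\label{thm:impossibility}
The following statements hold.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item There is an anonymous and decomposable rule that satisfies efficiency and RPC if and only if $m\le3$.
\item If $m\ge4$, no anonymous rule satisfies core and RPC.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m\ge4$ and assume that $f$ has the properties in (1). We consider the following profile, which \citet{ALL24} used to show that \map is manipulable.
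\[
\mathcal A:\qquad 2:\{a,c\}\qquad 2:\{a,d\}\qquad 1:\{a,c,d\}\qquad 1:\{b,c\}\qquad 1:\{b,d\}
\]
This profile is proper and tie-free, as \map picks $a$ with five supporters and then $b$ with two. By Theorem~\ref{thm:main}, $f(\mathcal A,a)=\frac57$ and $f(\mathcal A,b)=\frac27$. Now, consider the distribution $q$ with $q(a)=\frac37$ and $q(c)=q(d)=\frac27$. It raises the utility of the voter who reports $\{a,c,d\}$ from $\frac57$ to $1$ and leaves all other utilities unchanged. So $f$ is not efficient, a contradiction.

For $m\le3$, we show that the rule of Proposition~\ref{prop:expost} is efficient. Assume that $q$ Pareto dominates its outcome $p$. Then $q-p$ has exactly one negative entry or exactly one positive entry. In both cases, a voter who approves a candidate with a negative entry must approve all candidates with a positive entry, as she would otherwise lose utility. Moreover, a voter who gains approves some $x$ with a positive entry and disapproves some $y$ with a negative entry. Thus, $N_y(\mathcal A)\subsetneq N_x(\mathcal A)$ and $p(y)>0$, which contradicts ex post efficiency.

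For (2), it suffices to observe that core implies efficiency and decomposability. Efficiency is the core constraint for $S=N$. If $p$ is not decomposable, there is a group $S$ such that $Y=\bigcup_{i\in S}A_i$ has a total share $\sigma<\frac{|S|}{n}$. If $\sigma>0$, this group blocks with the restriction of $p$ to $Y$, scaled by $\frac1\sigma$. If $\sigma=0$, it blocks with any distribution on $Y$.
\end{proof}

Next, we show that the approximation guarantees of \map cannot be improved under our axioms.

\begin{theorem}\label{thm:ratios}
Let $m\ge3$ and let $f$ be an anonymous and decomposable rule that satisfies RPC.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $f$ is minimally efficient, it fails $\alpha$-AFS for every $\alpha<\frac{2m}{m+1}$. This is tight, as \map satisfies $\frac{2m}{m+1}$-AFS.
\item Even if $f$ is not assumed to be minimally efficient, it fails AFS.
\item Suppose that $f$ is minimally efficient and $m\ge2^{k+1}-1$ for an integer $k\geq2$. Then there is a profile with at most $2^{4k}$ voters in which some distribution gives every voter at least $\frac k3$ times her utility under $f$. In particular, $f$ fails $\alpha$-core for every $\alpha<\frac k3$.
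\end{enumerate}
\end{theorem}

\begin{proof}
We prove the three statements in turn.

\claim{Statement (1).}
Let $C=\{x_1,\dots,x_m\}$ and $g\in\mathbb N$. For each $j\in[m]$, let $g$ voters report $\{x_j,x_m\}$, and let $S$ be the set of these $gm$ voters. For each $j<m$, let another $g(m-j)+1$ voters report $\{x_j\}$. This profile is proper. In round $j<m$ of \map, candidate $x_j$ has $g(m-j+1)+1$ active supporters, and all other candidates have fewer. In the last round, $x_m$ has $g$ active supporters. So the profile is tie-free, and $f$ agrees with \map on it. The average utility of $S$ is at most $\frac1n\big(\frac{g(m+1)}2+1\big)$, while $\frac{|S|}n=\frac{gm}n$. Hence, $\alpha$-AFS requires that
\[
\alpha\ge\frac{2gm}{g(m+1)+2},
\]
and the right-hand side converges to $\frac{2m}{m+1}$ as $g\to\infty$.

For tightness, we refine the proof of $2$-AFS by \citet{ALL24}. Let $S$ be a group whose members approve a common candidate, and let $s_j$ of them pay in round $j$ of \map. The share assigned in round $j$ is at least $\frac1n(s_j+\dots+s_m)$, because the common candidate is available as long as a member of $S$ is active. By the Cauchy--Schwarz inequality, the total utility of $S$ is thus at least
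\[
\frac1n\sum_{j\in[m]}s_j(s_j+\dots+s_m)=\frac1{2n}\Big(|S|^2+\sum_{j\in[m]}s_j^2\Big)\ge\frac{m+1}{2m}\cdot\frac{|S|^2}n.
\]

\claim{Statement (2).}
Assume that $f$ satisfies AFS. We show that Lemma~\ref{lem:basic}(3) still holds. In the profile of that statement, the supporters of $x$ have weight $s=\beta+v(x)$, and they are the only voters who approve a candidate in $B$. By decomposability, each of them has a utility of at most $s$. AFS requires their average utility to be at least $s$. Hence, the voters who report $\{x\}$ have utility $s$, that is, $f(w,x)=s$. Since this was the only use of minimal efficiency, the conclusion of Theorem~\ref{thm:main}(2) and the lower bound in (1) apply to $f$. This is a contradiction because $\frac{2m}{m+1}>1$.

\claim{Statement (3).}
For $j\in\{0,\dots,k\}$, let $\mathcal I_j$ be the partition of $[2^k]$ into consecutive intervals of length $2^j$. We use a candidate $x_c$ for each $c\in[2^k]$ and a candidate $y_{j,I}$ for each $j\in[k]$ and $I\in\mathcal I_j$. These are $2^{k+1}-1$ candidates, and nobody approves the remaining ones. For each $j\in[k]$, we choose distinct integers $g_{j,I}$ with $4^k\le g_{j,I}<4^k+2^k$, one for each $I\in\mathcal I_j$.

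For each $j\in[k]$, $I\in\mathcal I_j$, and $c\in I$, there are $g_{j,I}$ voters of \emph{type} $(j,c)$. They approve $y_{j,I}$ and all $x_{c'}$ such that $c$ and $c'$ lie in the same interval of $\mathcal I_{j-1}$. This profile is proper, and $k8^k\le n\le2k8^k\le2^{4k}$.

We claim that \map picks the candidates $y_{j,I}$ in decreasing order of $j$, and for fixed $j$ in decreasing order of $g_{j,I}$. Suppose that this holds so far, and let $j$ be the largest index for which some $y_{j,I}$ has not been picked. Each such candidate has $2^jg_{j,I}\ge2^j4^k$ active supporters, and these numbers are distinct. The candidates $y_{j',I}$ with $j'<j$ have fewer. Each $x_c$ is approved by at most $\sum_{i\in[j]}2^{i-1}=2^j-1$ active types, and hence by fewer than $(2^j-1)(4^k+2^k)<2^j4^k$ active voters. This proves the claim and shows that the profile is tie-free.

By Theorem~\ref{thm:main}, the utility of a voter of type $(j,c)$ under $f$ is
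\[
\frac{2^jg_{j,I}}n\le\frac{2^j\cdot\frac32\cdot4^k}{k8^k}=\frac3k\cdot2^{j-1-k}.
\]
The uniform distribution on the candidates $x_c$ gives her the utility $2^{j-1-k}$. The claim on core follows by taking $S=N$.
\end{proof}

\begin{remark}
\map satisfies $O(\log n)$-core \citep{ALL24}, so statement (3) is tight up to a constant factor. The same authors found a sequential payment rule that satisfies $\frac32$-AFS and RPC but spends money on dominated candidates. By statement (1), this is unavoidable for anonymous and decomposable rules with RPC once $m\geq4$.
\end{remark}

\section{Conclusion}

We have shown that anonymity, decomposability, minimal efficiency, and ranked population consistency determine a distribution rule on all proper and tie-free profiles, and that this rule is the maximum payment rule. Both the all-or-nothing payments of \map and its greedy order thus follow from axioms that mention neither. For those who accept these axioms, the result supports the use of \map and shows that its fairness guarantees are optimal. For those who insist on Pareto efficiency with four or more candidates, it shows that an anonymous and decomposable rule has to give up RPC.

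Two questions remain open. Firstly, we do not know whether a monotonic and efficient rule can approximate AFS within a constant factor when RPC is not required. Secondly, it would be interesting to describe all anonymous and decomposable rules that satisfy RPC without any efficiency assumption, and to decide whether one of them satisfies $\alpha$-AFS for some $\alpha<\frac32$ and every number of candidates.

\end{document}
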